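\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thrm}{Theorem}[section]
\newtheorem{lem}[thrm]{Lemma}
\newtheorem{assumption}[thrm]{Assumption}
\theoremstyle{definition}
\newtheorem{rem}[thrm]{Remark}

\newcommand{\Pmax}{P_{\max}}
\newcommand{\wmax}{w^{\max}}
\newcommand{\winit}{w_{\text{in}}}
\newcommand{\wfin}{w_{\text{fin}}}

\title{\LARGE\bf A one-step proof of the convex reformulation for speed planning
under time and energy objectives}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper we revisit the choice of a speed profile that minimizes a weighted sum of travel time
and energy along a given path. Consolini, Laurini and Locatelli showed that the force and power
constraints of this non-convex problem can be replaced by box constraints without changing its
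solution. We give a shorter proof, under weaker assumptions, after correcting a constant in the two
reference speeds that enter the statement. The proof looks at a single discretization step and
compares the solution of the relaxation with the reference speeds clipped to the box. The same
comparison gives a short proof, with explicit constants, of the approximation theorem behind their
dynamic programming approach.
\end{abstract}

\section{Introduction}
\label{sec:intro}
In this paper we study the discretized speed planning model of Consolini, Laurini and
Locatelli~\cite{CLL}. A path of length $s_f=(n-1)h$ is sampled at $n$ points with step $h>0$.
Throughout, index $j\in\{1,\ldots,n\}$ refers to a point and index $i\in\{1,\ldots,n-1\}$ to the
step from point $i$ to point $i+1$. The notation is the following:
\begin{itemize}
\item $w_j$ is half the squared speed, and $\wmax_j$ is its upper limit;
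\item $M>0$ is the mass, $\Pmax>0$ the maximum power, and $g>0$ the gravitational acceleration;
\item $\alpha_i\in(-\pi/2,\pi/2)$ is the slope angle;
\item $\mu>0$, $c\geq0$ and $\gamma\geq0$ are the friction, rolling resistance and normalized drag
coefficients;
\item $\eta\in[0,1]$ is the recovered fraction of the braking energy, and $\lambda\geq0$ is the
weight of energy in the objective.
\end{itemize}
If no force is applied at step $i$, the value $w_i=t$ is followed by
\[
N_i(t)=(1-h\gamma)t-hg(\sin\alpha_i+c\cos\alpha_i).
\]
Hence, the force per unit mass required by a profile $w$ is
\begin{equation}
\label{eq:force}
f_i(w)=\frac{w_{i+1}-N_i(w_i)}{h}.
\end{equation}
Friction and power limit the traction to
\[
\beta_i(t)=\min\left\{g\mu\cos\alpha_i,\ \frac{\Pmax}{M\sqrt{2t}}\right\},
\]
where $1/0=+\infty$. The feasible region $X$ consists of the vectors $w\in\mathbb{R}^n$ such that
\begin{align}
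&-g\mu\cos\alpha_i\leq f_i(w)\leq\beta_i(w_i)\qquad i\in\{1,\ldots,n-1\},\label{eq:cons}\\
&0\leq w\leq\wmax,\qquad w_1=\winit,\qquad w_n=\wfin,\label{eq:bounds}
\end{align}
and the problem is
\begin{equation}
\label{eq:prob}
\min_{w\in X}\ J(w),\qquad
J(w)=\sum_{j=2}^{n-1}\frac{1}{\sqrt{2w_j}}+\lambda M\sum_{i=1}^{n-1}\max\{\eta f_i(w),f_i(w)\}.
\end{equation}
We have left out of the objective the factor $h$ and the time term at $j=1$, which is fixed by the
initial condition. The power limit makes $X$ non-convex in general. We suppose that the path can be
traveled in finite time, that is, $J$ is finite at some point of $X$.

The main result of~\cite{CLL}, Theorem~4.5 there, says that $X$ can be replaced by the smallest box
containing it, if the vehicle can accelerate at a first reference speed and decelerate at a second
one. It is Theorem~\ref{thm:main} below.

\subsection{Literature Review}
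\subsubsection{Minimum-time speed planning}
Convex formulations in the squared speed are described in~\cite{LB}. Bound tightening for
minimum-time problems is developed in~\cite{CCL}, and their lattice structure in~\cite{CLLM}.
Lemma~\ref{lem:yz} belongs to this line of work. For the present model it is due
to~\cite[Section~3]{CLL}, and we include a direct proof.

\subsubsection{Travel time and energy consumption}
Driving strategies that combine constant reference speeds with coasting are classical in optimal
train control~\cite{Kh,PH}. Exact convex relaxations of time and energy problems, different from the
one considered here, are given by Moehle~\cite{Mo} and by Ardizzoni et al.~\cite{ACLL}. Wang et
al.~\cite{WYHL} combine reachable sets with dual dynamic programming; for non-convex problems their
guarantee is convergence to Karush--Kuhn--Tucker points.

The closest work is~\cite{CLL}, which contains the only earlier proof known to us that the box
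relaxation is exact. That proof takes a maximal sequence of steps violating a force constraint. It
locates the speeds at the two ends of the sequence by first-order expansions, and then separates
three cases. In the last case, a derivative estimate is used to carry an inequality along the
sequence by induction. A second result, \cite[Theorem~6.3]{CLL}, approximates the optimal solution by
a profile made of four special speeds and null-force moves. Its proof relies on a table of eight
sign patterns and occupies three appendices.

\subsection{Statement of contribution}
We keep from~\cite{CLL} the relaxation, the reference speeds, the telescoping of the forces that
gives identity~\eqref{eq:Jminus}, and the idea of perturbing one speed at a time. Inequalities of the
kind in Lemma~\ref{lem:step} appear there for the ends of violating sequences (Lemmas~4.1 and~4.2)
and, after the exactness theorem, for individual sign patterns (Proposition~5.1). Our contributions
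are the following:
\begin{itemize}
\item we obtain these inequalities at every step with non-null force by one monotonicity argument,
and read them as a comparison with two explicit profiles. Exactness then follows from the chain of
three inequalities~\eqref{eq:chain}. Maximal sequences, expansions and induction are not needed, and
neither is one of the assumptions of~\cite{CLL};
\item we derive the approximation theorem from the same comparison. The rounding that we use is a
discrete play operator, whose property of minimizing variation is well known (see, e.g.,~\cite{GL});
we prove the form of it that we need;
\item we correct a factor $2^{1/3}$ in the formulas for the reference speeds, and show by an example
that the exactness theorem requires this correction.
\end{itemize}
The proofs do not use any result from the cited works.

\subsection{Outline of the paper}
In Section~\ref{sec:lattice} we show that the lowest and highest corners of the box are feasible. In
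Section~\ref{sec:convrel} we prove exactness. Section~\ref{sec:dist} deals with the approximation
theorem, and Section~\ref{sec:concl} with more general force limits. The example is in
Appendix~\ref{sec:example}.

\section{Minimum and maximum elements of the feasible region}
\label{sec:lattice}
Setting
\[
L_i(t)=N_i(t)-hg\mu\cos\alpha_i,\qquad U_i(t)=N_i(t)+h\beta_i(t),
\]
we can write constraints~\eqref{eq:cons} as
\begin{equation}
\label{eq:LU}
L_i(w_i)\leq w_{i+1}\leq U_i(w_i).
\end{equation}
The next assumption is in force in the rest of the paper.

\begin{assumption}
\label{ass:mono}
The continuous functions $L_i$ and $U_i$ are non-decreasing on $[0,+\infty)$. In particular,
$1-h\gamma\geq0$.
\end{assumption}

It is implied by the standing Assumption~2.1 of~\cite{CLL}, under which the relaxation is defined
there. That assumption reads $1-h\gamma-h\Pmax/(M(2\hat w_i)^{3/2})\geq0$, where $\hat w_i$ is the
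point at which the two terms in $\beta_i$ are equal. Its left-hand side is a lower bound for the
slopes of $L_i$ and $U_i$.

Since $X$ is non-empty and compact, we can define
\[
y_j=\min_{w\in X}w_j,\qquad z_j=\max_{w\in X}w_j.
\]

\begin{lem}
\label{lem:yz}
It holds that $y,z\in X$.
\end{lem}
\begin{proof}
Both vectors satisfy~\eqref{eq:bounds}. Take the maximum over $w\in X$ of each term
in~\eqref{eq:LU}. As $L_i$ and $U_i$ are non-decreasing, the result is
$L_i(z_i)\leq z_{i+1}\leq U_i(z_i)$. Taking the minimum gives the same inequalities for $y$.
\end{proof}

\section{An exact convex relaxation}
\label{sec:convrel}
The relaxation of Problem~\eqref{eq:prob} introduced in~\cite{CLL} is
\begin{equation}
\label{eq:relax}
\min_{y\leq w\leq z}\ J(w).
\end{equation}
The box is compact and fixes $w_1=\winit$ and $w_n=\wfin$. On it, $J$ is lower semicontinuous, and
strictly convex where finite. Thus, Problem~\eqref{eq:relax} has a unique optimal solution.

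By~\eqref{eq:force}, the sums $\sum_{i=1}^{n-1}f_i(w)$ and $\gamma\sum_{j=2}^{n-1}w_j$ differ by a
constant on the box. Moreover, with $[t]_+=\max\{t,0\}$,
\[
\max\{\eta f,f\}=f+(1-\eta)[-f]_+=\eta f+(1-\eta)[f]_+.
\]
Therefore, the objective can be written so that it charges only braking, or only traction:
\begin{align}
J(w)&=C^++\sum_{j=2}^{n-1}\phi^+(w_j)+(1-\eta)\lambda M\sum_{i=1}^{n-1}[-f_i(w)]_+,
\label{eq:Jplus}\\
J(w)&=C^-+\sum_{j=2}^{n-1}\phi^-(w_j)+(1-\eta)\lambda M\sum_{i=1}^{n-1}[f_i(w)]_+,
\label{eq:Jminus}
\end{align}
where $C^\pm$ are constants and
\[
\phi^+(t)=\lambda M\gamma t+\frac{1}{\sqrt{2t}},\qquad
\phi^-(t)=\eta\lambda M\gamma t+\frac{1}{\sqrt{2t}}.
\]
The \emph{reference speeds} are the minimizers of these strictly convex functions,
\begin{equation}
\label{eq:ref}
w^+=\tfrac12(\lambda M\gamma)^{-2/3},\qquad w^-=\tfrac12(\eta\lambda M\gamma)^{-2/3},
\end{equation}
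with value $+\infty$ when the product in parentheses is zero. The minimizers of $\phi^+$ and $\phi^-$
over $[y_j,z_j]$ are, respectively,
\[
p_j=\min\{z_j,\max\{y_j,w^+\}\},\qquad q_j=\min\{z_j,\max\{y_j,w^-\}\}.
\]
The following lemma says that a traction step starts at or above profile $p$ and ends at or below it.
A braking step does the opposite with respect to $q$.

\begin{lem}
\label{lem:step}
The optimal solution $w$ of Problem~\eqref{eq:relax} satisfies
\begin{align*}
f_i(w)>0&\implies w_i\geq p_i\ \text{ and }\ w_{i+1}\leq p_{i+1},\\
f_i(w)<0&\implies w_i\leq q_i\ \text{ and }\ w_{i+1}\geq q_{i+1}.
\end{align*}
\end{lem}
\begin{proof}
Let $f_i(w)>0$, and suppose that $w_i<p_i$ or $w_{i+1}>p_{i+1}$. Move one such component slightly
towards the corresponding component of $p$. We remain in the box, and the moved component is not the
first or the last one, since there $w$ and $p$ agree. Force $f_i$ stays positive and,
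by~\eqref{eq:force}, raising $w_i$ or lowering $w_{i+1}$ does not decrease any other force. Hence,
the second sum in~\eqref{eq:Jplus} does not increase, while the first one strictly decreases. This
contradicts optimality.

If $f_i(w)<0$ and the conclusion fails, slightly lower $w_i$ towards $q_i$, or raise $w_{i+1}$
towards $q_{i+1}$. Now $f_i$ stays negative and no other force increases, so~\eqref{eq:Jminus} gives
the contradiction.
\end{proof}

Next, we require that traction be sufficient to hold $w^+$, and braking be sufficient to hold $w^-$.

\begin{assumption}
\label{ass:hold}
For each $i\in\{1,\ldots,n-1\}$:
\begin{align}
w^+\leq z_i&\implies U_i(w^+)\geq w^+,\label{eq:holdplus}\\
w^-\leq z_{i+1}&\implies L_i(w^-)\leq w^-.\label{eq:holdminus}
\end{align}
\end{assumption}

\begin{rem}
\label{rem:compare}
Assumption~4.3 of~\cite{CLL} is stronger. In our notation it asks that:
\begin{itemize}
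\item[i)] $1-h\gamma(1+\lambda\Pmax)>0$;
\item[ii)] $U_i(w^+)>w^+$ whenever $w^+\leq z_i$;
\item[iii)] $L_i(w^-)<w^-$ for all $i$.
\end{itemize}
We do not need i), and we allow equality in ii) and iii). In~\cite{CLL}, too, the reference speeds
are described and used as the minimizers of $\phi^\pm$, but the formulas printed there are $2^{1/3}$
times those in~\eqref{eq:ref}. Appendix~\ref{sec:example} shows that the theorem is false with the
printed values.
\end{rem}

\begin{thrm}
\label{thm:main}
Under Assumptions~\ref{ass:mono} and~\ref{ass:hold}, the optimal solution $w$ of
Problem~\eqref{eq:relax} belongs to $X$. Consequently, it is the unique optimal solution of
Problem~\eqref{eq:prob}.
\end{thrm}
\begin{proof}
First, $p$ respects the traction limits and $q$ respects the braking limits:
\begin{equation}
\label{eq:pq}
p_{i+1}\leq U_i(p_i),\qquad q_{i+1}\geq L_i(q_i).
\end{equation}
Indeed, recall that $y$ and $z$ satisfy~\eqref{eq:LU}. If $w^+>z_i$, then
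$U_i(p_i)=U_i(z_i)\geq z_{i+1}\geq p_{i+1}$. Otherwise, by~\eqref{eq:holdplus},
\[
U_i(p_i)=\max\{U_i(y_i),U_i(w^+)\}\geq\max\{y_{i+1},w^+\}\geq p_{i+1}.
\]
Likewise, if $w^->z_{i+1}$, then $q_{i+1}=z_{i+1}\geq L_i(z_i)\geq L_i(q_i)$. Otherwise,
by~\eqref{eq:holdminus},
\[
q_{i+1}=\max\{y_{i+1},w^-\}\geq\max\{L_i(y_i),L_i(w^-)\}\geq L_i(q_i).
\]

Now, the upper limit in~\eqref{eq:cons} needs checking only if $f_i(w)>0$. In that case
Lemma~\ref{lem:step} gives
\begin{equation}
\label{eq:chain}
w_{i+1}\leq p_{i+1}\leq U_i(p_i)\leq U_i(w_i).
\end{equation}
The lower limit needs checking only if $f_i(w)<0$, and then
$w_{i+1}\geq q_{i+1}\geq L_i(q_i)\geq L_i(w_i)$. So $w\in X$. The last claim follows because $X$ is
contained in the box.
\end{proof}

\section{Distance from the profiles with four speeds and null-force moves}
\label{sec:dist}
The proof of exactness is complete, and we turn to the second theorem of~\cite{CLL}. The dynamic
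programming approach of that paper is based on the sets $W_j=\{y_j,z_j,w^+,w^-\}$. Its analysis
concerns the profiles in the box that leave these sets only by coasting:
\[
\bar W=\{x\mid y\leq x\leq z,\ \text{and } f_i(x)=0\text{ whenever }x_{i+1}\notin W_{i+1}\}.
\]
Since $x_1\in W_1$ and $x_n\in W_n$ in the box, this is the set defined in~\cite[Appendix~A]{CLL}.

\begin{thrm}
\label{thm:dist}
Let Assumptions~\ref{ass:mono} and~\ref{ass:hold} hold, and let $w$ solve Problem~\eqref{eq:prob}.
There is $\bar w\in\bar W$ with
\[
|\bar w_j-w_j|\leq hg\mu\qquad j\in\{1,\ldots,n\}.
\]
Moreover, if $m\geq2hg\mu$ and $w_j\geq m$ at all points where $\bar w_j\neq w_j$, then
\[
0\leq hJ(\bar w)-hJ(w)\leq hg\mu s_f\left(\eta\lambda M\gamma+m^{-3/2}\right).
\]
\end{thrm}
\begin{proof}
By Theorem~\ref{thm:main}, $w$ also solves Problem~\eqref{eq:relax}. Let $I_j\subseteq[y_j,z_j]$ be
the smallest closed interval, possibly a point, that contains $w_j$ and has its endpoints in $W_j$.
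Set $\bar w_1=w_1$, and let $\bar w_{i+1}$ be the point of $I_{i+1}$ closest to $N_i(\bar w_i)$.
Either $f_i(\bar w)=0$ or $\bar w_{i+1}$ is an endpoint of $I_{i+1}$, so $\bar w\in\bar W$. With
$d=w-\bar w$ and $e_i=w_{i+1}-N_i(\bar w_i)$, we have
\begin{equation}
\label{eq:error}
hf_i(\bar w)+d_{i+1}=e_i=hf_i(w)+(1-h\gamma)d_i.
\end{equation}
The two terms on the left cannot have opposite signs, because $\bar w_{i+1}$ lies between
$N_i(\bar w_i)$ and $w_{i+1}$.

Suppose that $|d_i|\leq hg\mu$, which is true for $i=1$. If $f_i(w)\leq0$, then $e_i\leq hg\mu$
by~\eqref{eq:error}. If $f_i(w)>0$, then $w_i\geq p_i$ and $w_{i+1}\leq p_{i+1}$ by
Lemma~\ref{lem:step}. Since $p_i\in W_i$, also $\bar w_i\geq p_i$, and~\eqref{eq:pq} gives
$e_i\leq p_{i+1}-N_i(p_i)\leq hg\mu$. In the same way $e_i\geq-hg\mu$: this follows
from~\eqref{eq:error} if $f_i(w)\geq0$, and from $e_i\geq q_{i+1}-N_i(q_i)$ if $f_i(w)<0$. Hence,
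$|d_{i+1}|\leq|e_i|\leq hg\mu$, and the first claim follows by induction.

Taking positive parts in~\eqref{eq:error}, we get
\[
h[f_i(\bar w)]_++[d_{i+1}]_+\leq h[f_i(w)]_++[d_i]_+.
\]
Summing over $i$ and using $d_1=0$ gives $\sum_i[f_i(\bar w)]_+\leq\sum_i[f_i(w)]_+$. Then, by the
optimality of $w$ in the box and by~\eqref{eq:Jminus},
\[
0\leq J(\bar w)-J(w)\leq\sum_{j=2}^{n-1}\left(\phi^-(\bar w_j)-\phi^-(w_j)\right).
\]
In each non-zero term, the two arguments differ by at most $hg\mu$ and lie in $[m/2,+\infty)$, where
$|(\phi^-)'|\leq\eta\lambda M\gamma+m^{-3/2}$. There are fewer than $s_f/h$ terms, which proves the
second claim.
\end{proof}

\begin{rem}
The objective estimate in~\cite[Theorem~6.3]{CLL} is $O(h)$ plus a term proportional to $h$ times the
number of steps at which the two forces differ. Theorem~\ref{thm:dist} does without the latter term.
The constant in the former depends on a bound for $(\phi^-)'$ at the speeds that are changed, which
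we have made explicit through $m$. Both statements concern the set $\bar W$. The algorithm
of~\cite{CLL} also tests~\eqref{eq:cons} at each move. This is not part of the definition of
$\bar W$, and we do not claim it for $\bar w$.
\end{rem}

\section{Conclusions}
\label{sec:concl}
In this paper we proved that the box relaxation is exact by examining one step at a time. The
relaxed solution inherits the traction limits from profile $p$ and the braking limits from profile
$q$. These profiles inherit them, in turn, from $y$, $z$ and the reference speeds.

The argument uses only that $L_i\leq N_i\leq U_i$ are continuous and non-decreasing. It therefore
covers a class of the general constraints $\sigma_i(w_i)\leq f_i(w)\leq\beta_i(w_i)$ proposed for
future study in~\cite{CLL}. Suppose that $\sigma_i\leq0\leq\beta_i$ are Lipschitz with constant $K$,
and that $h(\gamma+K)\leq1$. Then $L_i=N_i+h\sigma_i$ and $U_i=N_i+h\beta_i$ satisfy
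Assumption~\ref{ass:mono}, and Theorem~\ref{thm:main} holds for them with the same proof.

\begin{thebibliography}{10}

\bibitem{ACLL}
S.~Ardizzoni, L.~Consolini, M.~Laurini, and M.~Locatelli.
Speed planning by minimizing travel time and energy consumption.
\emph{EURO Journal on Computational Optimization}, 13:100112, 2025.

\bibitem{CCL}
F.~Cabassi, L.~Consolini, and M.~Locatelli.
Time-optimal velocity planning by a bound-tightening technique.
\emph{Computational Optimization and Applications}, 70(1):61--90, 2018.

\bibitem{CLL}
L.~Consolini, M.~Laurini, and M.~Locatelli.
A convex reformulation for speed planning of a vehicle under the travel time and energy consumption
objectives. arXiv:2510.24286, 2025.

\bibitem{CLLM}
L.~Consolini, M.~Laurini, M.~Locatelli, and A.~Minari.
A solution of the minimum-time velocity planning problem based on lattice theory.
arXiv:1809.01959, 2018.

\bibitem{GL}
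R.~Ghomrasni and R.~{\L}ochowski.
The play operator, the truncated variation and the generalisation of the Jordan decomposition.
arXiv:1311.6405, 2013.

\bibitem{Kh}
E.~Khmelnitsky.
On an optimal control problem of train operation.
\emph{IEEE Transactions on Automatic Control}, 45(7):1257--1266, 2000.

\bibitem{LB}
T.~Lipp and S.~Boyd.
Minimum-time speed optimisation over a fixed path.
\emph{International Journal of Control}, 87(6):1297--1311, 2014.

\bibitem{Mo}
N.~Moehle.
Optimal racing of an energy-limited vehicle. arXiv:2306.06419, 2023.

\bibitem{PH}
P.~Pudney and P.~Howlett.
Optimal driving strategies for a train journey with speed limits.
\emph{Journal of the Australian Mathematical Society, Series B}, 36(1):38--49, 1994.

\bibitem{WYHL}
Y.~Wang, J.~Yan, C.~Hu, and Z.~Li.
Reachability-augmented dual dynamic programming for optimal path parameterization.
arXiv:2605.19089, 2026.

\end{thebibliography}

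\appendix
\section{The constant in the reference speeds}
\label{sec:example}
The formulas printed in~\cite{CLL} for the reference speeds are $(2\lambda M\gamma)^{-2/3}$ and
$(2\eta\lambda M\gamma)^{-2/3}$. They would be the minimizers of $\phi^\pm$ if the time term were
$1/\sqrt{t}$, and for that objective Section~\ref{sec:convrel} applies to them unchanged. With the
actual time term $1/\sqrt{2t}$, they must be replaced by~\eqref{eq:ref}, as the following instance
shows. Let
\begin{gather*}
n=4,\quad h=1,\quad g=10,\quad M=10^3,\quad \Pmax=10^5,\quad \lambda=\gamma=10^{-3},\\
\eta=1,\quad c=0,\quad \mu=0.7,\quad \wmax_j=55,\quad \winit=\wfin=50,
\end{gather*}
with $\sin\alpha_2=0.6$ and all other slopes equal to zero. Formula~\eqref{eq:ref} gives $w^\pm=50$,
whereas both printed values are $50\cdot2^{1/3}>55$.

Assumption~2.1 of~\cite{CLL} holds because $\sqrt{2\hat w_i}\geq100/7$. With the printed values, all
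conditions in Remark~\ref{rem:compare} hold as well: i) reads $0.899>0$, ii) is vacuous, and iii) is
true because no slope is negative.

The power limit is inactive for $w_i\leq55$, so the three forces are bounded in absolute value by
$7$, $5.6$ and $7$. The profiles $(50,51,50,50)$ and $(50,50,49,50)$ have forces
$(1.05,\,5.051,\,0.05)$ and $(0.05,\,5.05,\,1.049)$, and are feasible. Thus, the box contains
$w=(50,50,50,50)$, which solves Problem~\eqref{eq:relax} by~\eqref{eq:Jplus}. But
$f_2(w)=6.05>5.6$, so $w\notin X$.

\end{document}
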